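# Parrot out of Step: Learning to Compose Templates without Token-wise Alignment Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The template-content (T-C) account of reasoning holds that a language model can master exponentially many composite tasks because it only has to learn a small library of templates. Its formal results assume that samples are aligned token by token, and training is expected to make this assumption unnecessary. We prove that, under standard cryptographic assumptions, **no efficient training method can do so in general**. This holds in the simplest form of composition: the prompt lists the steps, each step has one fixed template of one or two binary tokens, and the answer is their concatenation, shown in full. Linearly many examples suffice statistically, and copying solves the problem when step boundaries are visible. Without the boundaries, no polynomial-time learner beats guessing between two known answers. For noisy gradient descent, we prove a superpolynomial lower bound without cryptographic assumptions. The results follow from a new theorem on words: **plain concatenation can compute any Boolean function of hidden data while revealing nothing else**. We also give two conditions on the data that restore polynomial-time learning.

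## 1 Introduction

Large language models (LLMs) are trained to imitate text, yet they solve problems that take many steps. Whether imitation can explain this ability is the subject of the debate on "stochastic parrots" (Bender et al., 2021). Yang et al. (2023) offered a structural explanation. A solution consists of a fixed **template** and of **content** that fills its slots, and a slot can hold another template. A parrot that learns a small library of templates can then answer exponentially many composite tasks.

This argument counts what has to be learned. It leaves open whether the library can be *found*. The theorems of Yang et al. start from a model that already has the T-C structure, and from samples whose corresponding parts occupy the same token positions. In their remark on alignment of position, they observe that blanks can be inserted to align real samples, and they suggest that a well-trained model closes this gap by itself. So the explanation depends on a question: **can a parrot learn its templates when it is not told where each one ends?**

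We study this question with every other difficulty removed. The prompt spells out the plan. Each step always uses the same wording. There is no content to compute, no noise and no omitted reasoning. All templates have the same length up to one token.

One would expect this problem to be easy. Every token of every template used appears in the answer, in order, and the length of each answer gives a linear equation in the unknown template lengths. The usual hardness proofs also seem inapplicable. They hide a computation behind a one-bit label, whereas here the generator only reads a table and prints all that it reads.

Our key observation is that **concatenation can itself carry out a hidden computation**. A longer template shifts everything after it, and other templates can be arranged to cancel the shift. With nested cancellations, the printed answer takes just two values, and a Boolean function of our choice decides which one appears.

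Our contributions are: 1) We prove this universality theorem for concatenation, with an explicit size bound. 2) We deduce that learning to compose unaligned templates is cryptographically hard for every efficient learner, and unconditionally hard for noisy gradient descent on any architecture. 3) We show that occasional random replacement of a step, or a distinctive phrase in each template, makes learning efficient for every distribution of plans.

## 2 Background and related work

**Structural explanations of reasoning.** Besides the T-C structure, proposed explanations include combinations of skills (Arora and Goyal, 2023) and dependence on a short context (Nadgir et al., 2026). They mainly concern how much data is needed. We study the computation needed when the data is sufficient.

**Learning from chains of thought.** Showing intermediate steps makes learning efficient when a consistent next-token predictor can be found efficiently (Malach, 2024; Joshi et al., 2025). The closest hardness result is that of Joshi et al. (2026), who show that this benefit can disappear when traces come from two or more generators. Their reductions, like ours, must control what a trace leaks. Our data comes from one deterministic generator, each of whose steps is a table lookup.

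**Learning maps between words.** A template library is a *word morphism*, or a transducer with one state. Deciding whether some morphism maps one given word to another is NP-complete (Ehrenfeucht and Rozenberg, 1979; Angluin, 1980). Results of that kind only obstruct learners that must output a morphism (see Pitt and Valiant, 1988), and a language model is under no such obligation. Hardness for arbitrary predictors is known for automata with many states (Kearns and Valiant, 1994; Daniely and Vardi, 2021) and for regular expressions (Attias et al., 2025). To our knowledge, it was not known for morphisms.

**Computing with products.** Barrington (1989) computes Boolean functions by multiplying group elements, using inverses to erase intermediate values. We use his notion of a program, but over words, where nothing can be erased. Our two output words follow a padded version of the Thue–Morse recursion, which Manvel et al. (1991) used to build words with equal subsequence counts. The new part is a single program that outputs exactly one of these two words on every input.

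**Sources of hardness.** Once that program is available, our reductions follow known patterns. They use local pseudorandom generators as in Daniely and Vardi (2021), lattice decryption as in Klivans and Sherstov (2009), and parities as in Kearns (1998) and Abbe and Sandon (2020). Vardi (2026) also derives learning lower bounds from subexponential lattice assumptions.

## 3 Task composition without alignment

### 3.1 Is a small learning space enough for a parrot?

**Definition 3.1 (Library, plan and answer).** Let $X$ be a set of $k$ step names and $\Sigma$ a vocabulary. A *library* $h$ assigns a nonempty template $h(x)\in\Sigma^+$ to each name. A *plan* is a nonempty sequence $u=x_1\cdots x_m$ of names. Its *answer* is
$$h(u)=h(x_1)\cdots h(x_m).$$
Fix an integer $\ell\ge1$. The library is **almost aligned** if $\Sigma=\{0,1\}$ and every template has $\ell$ or $\ell+1$ tokens.

All results hold for every fixed $\ell$, and the reader may take $\ell=1$. In T-C terms, the plan is an upper-level template whose slots are expanded into sub-templates.

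An *instance of size $N$* consists of a library with at most $N$ names and a distribution $D$ on plans with at most $N$ steps. A *learner* receives $N$, the set of names, independent examples $(u,h(u))$ with $u\sim D$, and a fresh plan from $D$. Its *accuracy* is the overall probability that it outputs the answer to the fresh plan, and its *error* is one minus its accuracy. It may use any model. Its running time includes both training and generation.

Two standard facts support the T-C account in this setting (Appendix C.1).

**Proposition 3.2 (Few examples, and easy when aligned; informal).** *An almost aligned library can be learned to error $\varepsilon$ from $O((k+\log(1/\varepsilon))/\varepsilon)$ examples, given unlimited computation. If step boundaries are visible, copying achieves this error in polynomial time from $k/\varepsilon$ examples.*

Padding every template with blanks to length $\ell+1$ makes the boundaries visible. We ask what happens when the blanks are deleted.

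### 3.2 Concatenation can compute

Table 1 shows a plan with eight steps under four libraries. The odd steps depend only on a hidden bit $z_1$, and the even steps only on a hidden bit $z_2$.

| $z_1z_2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | Answer |
|---|---|---|---|---|---|---|---|---|---|
| 00 | 0 | 00 | 0 | 1 | 1 | 0 | 00 | 0 | 0000110000 |
| 10 | 00 | 00 | 1 | 1 | 0 | 0 | 0 | 0 | 0000110000 |
| 01 | 0 | 0 | 0 | 0 | 1 | 1 | 00 | 00 | 0000110000 |
| 11 | 00 | 0 | 1 | 0 | 0 | 1 | 0 | 00 | 0001001000 |

*Table 1: With boundaries, the answer reveals both bits. Without them, it reveals only their AND.*

Such gates cannot simply be wired into a circuit. The gate needs its inputs to control the *lengths* of templates, but its two outputs have equal length. Our construction instead adds one hidden variable at a time.

**Theorem 3.3 (Concatenation is universal; informal).** *Let $z_1,\dots,z_d\in\{0,\dots,q-1\}$ be hidden. There are two distinct words $C_0,C_1$ of the same length, at most $(O(qd))^d$, with the following property. For every Boolean-valued $f$, some fixed sequence of almost aligned templates, each depending on a single $z_i$, always concatenates to $C_{f(z_1+\cdots+z_d)}$.*

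Giving the $i$-th of $d$ bits the weight $2^{i-1}$ shows that every Boolean function is covered.

The idea is as follows. Suppose that we can already test whether the sum $s$ of the earlier variables equals $j$, printing a word $e$ for yes and a word $c$ for no. Place these tests side by side for all $j$. The result is one $e$ in a background of $c$'s, at a position that reveals $s$.

Now put in front a run of $c$'s that becomes shorter as $s$ grows, so that the $e$ always lands in the same place. Finally, shift test number $j$ by $f(j+z)$ blocks, where $z$ is the new variable. This shift depends on $z$ alone, and it is visible only for the test that printed $e$. The word now reveals $f(s+z)$ and nothing else. Appendix A gives the formal statement and proof.

### 3.3 Hidden alignment makes learning intractable

We let the library hold a secret key and let the plan encode a public input. By Theorem 3.3, the complete answer can be made to carry just one bit, such as the decryption of a ciphertext.

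**Theorem 3.4 (Main theorem; informal).** *Consider reaching accuracy $0.51$ on all almost aligned instances of size $N$. The following hold even if only two answers ever occur and the learner knows both.*

1. *If local pseudorandom generators with polynomial stretch exist, no polynomial-time learner succeeds. For each polynomial time bound, plans and answers of constant length suffice for this.*
2. *If Learning with Errors (LWE) needs exponential time, no learner with running time $N^{o(\log N/(\log\log N)^2)}$ succeeds. A subexponential LWE assumption already excludes polynomial time.*
3. *Unconditionally, gradient descent with bounded gradients and inverse-polynomial noise needs $N^{\Omega(\log N/\log\log N)}$ steps, for every architecture and loss.*

Appendix B gives the formal statements and proofs. The bounds also apply to the language modeling loss. If a trained model $p$ has accuracy $\mathbb E\,p(h(u)\mid u)\le\frac12+o(1)$ when sampled, Jensen's inequality gives a cross-entropy of at least $1-o(1)$ bits per answer. The true generator has loss zero.

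The theorem does not contradict the propositions of Yang et al., which assume a model that already has the right structure. It shows that a small learning space does not make that structure efficiently learnable, and that their alignment assumption cannot be dropped in general.

## 4 What makes learning possible again

An explanation of efficient composition must therefore use some further property of the data. We give two sufficient ones. Both allow templates of arbitrary lengths and an arbitrary distribution of plans. The proofs are in Appendix C.

### 4.1 Replacing a step

Yang et al. found experimentally that replacing content in training examples improves reasoning. The following is an analogue at the level of steps.

**Proposition 4.1 (Step replacement; informal).** *Suppose that, with probability $\rho\le1/2$, a training plan has one random step replaced by a random name, and the answer is updated to match. Then every library is learnable in time polynomial in the instance size, the template lengths, $1/\rho$ and $1/\varepsilon$.*

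The learner is not told which examples were changed. Together with Theorem 3.4, this shows that changing a single step in an inverse-polynomial fraction of the corpus can give a superpolynomial speedup.

### 4.2 Distinctive wording

Call a library *anchored* if each template contains a phrase that appears in answers only at that place in that template. Anchors are similar in spirit to the signpost tokens that Kraus et al. (2026) use for length generalization.

**Proposition 4.2 (Anchors; informal).** *Anchored libraries are learnable in polynomial time by a next-token predictor that is not told the anchors.*

## 5 Conclusions and limitations

Templates make composite tasks learnable from few examples. But uncertainty of a single token in their lengths can make the same tasks computationally intractable, because concatenation can compute without exposing intermediate values. Alignment, variation of single steps and distinctive wording each remove this obstacle.

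The hard instances are artificial. Their answers are highly repetitive, and many names share a template. We do not claim that natural corpora are hard, and we do not know whether hardness persists for uniquely decodable libraries. Our lower bounds are quasi-polynomial, and we have no matching algorithm for general instances (see Appendix D). Parts 1 and 2 of Theorem 3.4 need some assumption, since P = NP would make it easy to find a consistent library.

## 6 Reproducibility

The paper contains no experiments. The construction is explicit, and all proofs are in the appendices.

## A The universality theorem for concatenation

### A.1 Preliminary

Write $[n]=\{1,\dots,n\}$, $Q=\{0,\dots,q-1\}$ and $w=2\ell+2$. For a word $c$, the power $c^j$ is $c$ repeated $j$ times.

**Definition A.1 (Program).** A *program* on $Q^d$ is a sequence of instructions $(i_1,\varphi_1),\dots,(i_m,\varphi_m)$, where $i_t\in[d]$ and $\varphi_t:Q\to\{0,1\}^{\ell}\cup\{0,1\}^{\ell+1}$. Its output on $z\in Q^d$ is
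$$\varphi_1(z_{i_1})\cdots\varphi_m(z_{i_m}).$$

Joining two programs concatenates their outputs.

**Lemma A.2 (Cutting).** *Let $p\ge1$ be an integer, and let $\psi:Q\to\{0,1\}^*$ satisfy $p\ell\le|\psi(v)|\le p(\ell+1)$ for all $v$. For each $i\in[d]$, some program outputs $\psi(z_i)$.*

*Proof.* Cut $\psi(v)$ into $p$ consecutive pieces. The first $|\psi(v)|-p\ell$ have length $\ell+1$, and the others have length $\ell$. Let $\varphi_t(v)$ be the $t$-th piece, and use the instructions $(i,\varphi_1),\dots,(i,\varphi_p)$. ∎

### A.2 The formal statement and proof

**Theorem A.3.** *Let $q\ge2$ and $d\ge1$. There are distinct words $C_0,C_1\in\{0,1\}^T$, depending only on $\ell,q,d$, with*
$$T\le \ell\,(w^2q)^d\,d!\le \ell\,(w^2qd)^d,$$
*such that the following holds. For every $f:\{0,\dots,d(q-1)\}\to\{0,1\}$, some program outputs $C_{f(z_1+\cdots+z_d)}$ on every $z\in Q^d$. The program has at most $T$ instructions. It and the two words can be built from the table of $f$ in time polynomial in $T$ and $q$.*

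*Proof.* For $r=0,\dots,d$ we construct distinct words $c_r,e_r$ of a common length $T_r$ with this property:

> $(H_r)$ For every $f:\{0,\dots,r(q-1)\}\to\{0,1\}$, some program outputs $c_r$ when $f(z_1+\cdots+z_r)=0$ and $e_r$ otherwise.

The two words must not depend on $f$. For $r=0$, take $c_0=0^\ell$ and $e_0=1^\ell$. One constant instruction suffices.

Let $r\ge1$, assume $(H_{r-1})$, and fix $f$. Put
$$c=c_{r-1},\qquad e=e_{r-1},\qquad s=z_1+\cdots+z_{r-1},\qquad R=(r-1)(q-1).$$
Call a copy of $c$ or $e$ a *block*. For each $j\in\{0,\dots,R\}$, property $(H_{r-1})$ gives a program whose output $I_j(z)$ is $e$ if $s=j$ and $c$ otherwise. Define
$$B_j(z)=c^{\,\ell+f(j+z_r)}\;I_j(z)\;c^{\,\ell+1-f(j+z_r)}$$
and
$$W(z)=\Big(\prod_{i<r}c^{\,w((\ell+1)q-z_i)}\Big)\;B_0(z)B_1(z)\cdots B_R(z)\;\Big(\prod_{i<r}c^{\,w(\ell q+z_i)}\Big).\tag{1}$$

*The word $W$ is the output of a program.* The two powers of $c$ in $B_j$ depend only on $z_r$, and their exponents lie in $\{\ell,\ell+1\}$. Lemma A.2 applies to them with $p=|c|$. Each power in the two outer products depends on one $z_i$, and its exponent lies between $\ell wq$ and $(\ell+1)wq$. Lemma A.2 applies with $p=wq|c|$. Join these programs and those for the $I_j$ in the order of (1).

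*The length of $W$ is constant.* Each $B_j$ has exactly $w$ blocks. The two outer powers that depend on $z_i$ have $w(2\ell+1)q$ blocks together. So $W(z)$ always has
$$n_r=w\big((2\ell+1)q(r-1)+R+1\big)$$
blocks.

*The word $W$ takes only two values.* Since $0\le s\le R$, exactly one block is $e$, namely $I_s(z)$. The number of blocks before it is
$$\underbrace{w(\ell+1)q(r-1)-ws}_{\text{left product}}\;+\underbrace{ws}_{B_0,\dots,B_{s-1}}+\;\underbrace{\ell+f(s+z_r)}_{\text{inside }B_s}\;=\;o_r+f(s+z_r),$$
where $o_r=w(\ell+1)q(r-1)+\ell$. Note that $n_r-o_r\ge w-\ell>2$. Define
$$c_r=c^{\,o_r}\,e\,c^{\,n_r-o_r-1},\qquad e_r=c^{\,o_r+1}\,e\,c^{\,n_r-o_r-2}.$$
These words do not depend on $f$ or $z$. They have equal length and differ in block number $o_r+1$. We have shown that $W(z)=c_r$ when $f(s+z_r)=0$, and $W(z)=e_r$ otherwise. This proves $(H_r)$.

*Size.* Since $R\le q(r-1)$,
$$n_r\le w\big(wq(r-1)+1\big)\le w^2qr.$$
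With $T_0=\ell$ and $T_r=n_rT_{r-1}$, this gives the bound on $T=T_d$. Set $C_0=c_d$ and $C_1=e_d$. Every instruction prints at least one token, so there are at most $T$ instructions. Unrolling (1) writes down their tables in time polynomial in $T$ and $q$. ∎

### A.3 From programs to libraries

**Lemma A.4 (Encoding).** *Take $q,d,f,T,C_0,C_1$ as in Theorem A.3, and let $A$ be a finite nonempty set. There are a set of at most $T|A|$ names, a plan $u_a$ of at most $T$ steps for each $a\in A^d$, and an almost aligned library $h_g$ for each $g:[d]\times A\to Q$, such that*
$$h_g(u_a)=C_{f(g(1,a_1)+\cdots+g(d,a_d))}.$$
*The plan $u_a$ is computable from $a$ and the program in polynomial time, without knowing $g$.*

*Proof.* Let $(i_t,\varphi_t)_{t\le m}$ be the program. Use the names $[m]\times A$, and set
$$u_a=(1,a_{i_1})\cdots(m,a_{i_m}),\qquad h_g(t,\alpha)=\varphi_t\big(g(i_t,\alpha)\big).$$
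Then $h_g(u_a)$ is the output of the program on the input $z_i=g(i,a_i)$. ∎

## B The formal hardness results

A learner with time bound $t(N)$ is stopped after that time on every input, so it reads at most $t(N)$ examples. The words $C_0,C_1$ never depend on the secret and may be given to the learner.

### B.1 Local pseudorandom generators

**Assumption B.1.** For some constants $\delta>0$ and $d_0$, there are functions $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\delta}\rceil}$ with two properties. Each output bit depends on at most $d_0$ input bits. Polynomial-size circuits distinguish the output on a uniform input from a uniform string only with negligible advantage.

This assumption is used, for example, by Jain et al. (2021). The standard candidates derive from Goldreich (2000).

**Theorem B.2.** *Under Assumption B.1, for each integer $\lambda\ge1$ there is a constant $T$ with the following property. For every learner with running time $N^\lambda$, there are almost aligned instances of size $N=Tn$ on which its accuracy is at most $\frac12+o(1)$ as $n\to\infty$. In these instances, plans have at most $T$ steps and every answer is one of two fixed words of length $T$.*

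*Proof.* Compose the generator with itself a constant number of times, until its output has at least $n^{\lambda+2}$ bits. The result has polynomial output length and constant locality $d$, and it is pseudorandom by a hybrid argument.

Each output bit has the form $P(s_{a_1},\dots,s_{a_d})$, where $s$ is the seed, $a\in[n]^d$, and $P$ is one of at most $2^{2^d}$ predicates. Keep only the outputs that use the most frequent predicate $P$. They are still pseudorandom, and their number is $K=\Omega(n^{\lambda+2})$. Let $a^{(1)},\dots,a^{(K)}$ be their index tuples.

Apply Lemma A.4 with $q=2^d$, $A=[n]$ and $g_s(i,j)=2^{i-1}s_j$. Choose $f$ so that $f(\sum_i2^{i-1}\beta_i)=P(\beta)$ for all $\beta\in\{0,1\}^d$. The resulting $T$ is a constant. If $y\in\{0,1\}^K$ is the output on seed $s$, then
$$h_{g_s}(u_{a^{(r)}})=C_{y_r}\qquad\text{for all }r\in[K].$$
Let $D$ be the law of $u_{a^{(r)}}$ for uniform $r$.

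Given a challenge $y\in\{0,1\}^K$, the distinguisher trains the learner on examples $(u_{a^{(r)}},C_{y_r})$ with independent uniform indices $r$. It draws one more index $r^*$ and accepts if the learner answers $C_{y_{r^*}}$ on the plan $u_{a^{(r^*)}}$. This is a randomized circuit of polynomial size.

If $y$ comes from a uniform seed $s$, the acceptance probability is the average over $s$ of the accuracy on $(h_{g_s},D)$.

If $y$ is uniform, then $r^*$ differs from every training index except with probability at most $(Tn)^\lambda/K=O(n^{-2})$. When it differs, $y_{r^*}$ is a uniform bit independent of the learner's input. Since $C_0\ne C_1$, the acceptance probability is at most $\frac12+O(n^{-2})$.

The two probabilities differ negligibly. So for some $s$, the accuracy is at most $\frac12+o(1)$. ∎

### B.2 Learning with Errors

For $n\ge2$, let $q$ be the least prime that is at least $n^2$. Let $\chi$ be the centered Gaussian with standard deviation $n$, rounded to the nearest integer. The problem $\mathrm{LWE}_n$ asks to distinguish two sources of independent samples in $\mathbb Z_q^n\times\mathbb Z_q$:

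- pairs $(a,\langle a,s\rangle+\nu)$, with a fixed uniformly chosen secret $s$, uniform $a$, and $\nu\sim\chi$;
- uniform pairs.

These parameters are in the range of Regev's (2009) quantum reduction from worst-case lattice problems with polynomial approximation factors.

**Theorem B.3.** *There is $N=N(n)$ with $\log N=\Theta(\sqrt n\log n)$ such that the following holds. Suppose that a learner runs in time $t(N)\le2^n$ and has accuracy at least $\frac12+\gamma$ on all almost aligned instances of size $N$. Then $\mathrm{LWE}_n$ can be solved with advantage $\gamma-o(1)$ in time $t(N)\cdot\mathrm{poly}(N)$.*

*Proof.* Let $d=\lceil\sqrt n\rceil$ and $A=\mathbb Z_q^d$. Pad vectors in $\mathbb Z_q^n$ with zeros and split them into $d$ groups, writing $a=(a_1,\dots,a_d)$ and $s=(s_1,\dots,s_d)$. Represent a pair $(a,b)$ by the tuple $(a_1,\dots,a_d,(b,0,\dots,0))\in A^{d+1}$.

Identify $\mathbb Z_q$ with $Q$, and apply Lemma A.4 with $d+1$ variables and
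$$g_s(i,\alpha)=-\langle\alpha,s_i\rangle\bmod q\quad(i\le d),\qquad g_s(d+1,\alpha)=\alpha_1.$$
Let $f(v)=1$ exactly when $q/4<(v\bmod q)<3q/4$. Since $f$ depends only on $v\bmod q$,
$$h_{g_s}(u_{(a,b)})=C_{f(b-\langle a,s\rangle)}.\tag{2}$$
These instances have size $N=\ell\,(w^2q(d+1))^{d+1}q^d$. As $q\le2n^2$, we have $\log N=\Theta(\sqrt n\log n)$.

The distinguisher turns each sample $(a,b)$ into the example
$$\big(u_{(a,\;b+\mu\lfloor q/2\rfloor)},\;C_\mu\big),$$
where $\mu$ is a fresh uniform bit. It trains the learner on such examples, tests it on the plan of one more, and accepts if the learner outputs the corresponding $C_\mu$.

For the uniform source, the test bit $\mu$ is independent of the test plan and of the training data. The acceptance probability is at most $\frac12$.

For the source with secret $s$, the plans are independent draws from a distribution $D_s$. By (2), the true answer is $C_{f(\nu+\mu\lfloor q/2\rfloor)}$. This equals $C_\mu$ whenever $|\nu|<q/8$, which fails with probability $\exp(-\Omega(n^2))$. At most $2^n+1$ samples are used, so all the labels are correct with probability $1-o(1)$. The guarantee on $(h_{g_s},D_s)$ gives acceptance probability at least $\frac12+\gamma-o(1)$. ∎

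Fix $\gamma>0$. A polynomial-time learner would solve $\mathrm{LWE}_n$ in time $2^{O(\sqrt n\log n)}$. Since $n=\Theta\big((\log N/\log\log N)^2\big)$, a learner with running time $N^{o(\log N/(\log\log N)^2)}$ would solve it in time $2^{o(n)}$. This is part 2 of Theorem 3.4.

### B.3 Noisy gradient training

A *noisy gradient method* with parameters $(J,\Gamma,\sigma)$ works for $J$ rounds. In each round it uses its own randomness and its earlier observations to choose a vector-valued function $G(u,y)$ with $\|G(u,y)\|_2\le\Gamma$. It then observes
$$\mathbb E_{u\sim D}\,G(u,h(u))+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$
with fresh noise $\xi$. Finally it outputs a possibly randomized predictor. Taking $G$ to be the clipped gradient of the next-token loss covers noisy population gradient descent on a model of any size.

**Theorem B.4.** *For each $d\ge2$ there is a family of almost aligned instances of size $N$, with $d=\Theta(\log N/\log\log N)$, on which every noisy gradient method has average accuracy at most*
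$$\frac12+\frac12\Big(1+\frac{\Gamma\sqrt J}{\sigma}\Big)N^{-d/4}.$$

*Proof.* Let $p=\lceil\log_2(\ell(2w^2d)^d)\rceil$, $n=dp$ and $N=2^{2p}$. Then $2^{-n/2}=N^{-d/4}$ and $\log N=\Theta(d\log d)$.

Apply Lemma A.4 with $q=2$, $A=\mathbb F_2^p$, $f(v)=v\bmod2$ and $g_s(i,\alpha)=\langle\alpha,s_i\rangle$, where $s\in A^d=\mathbb F_2^n$. We have $T|A|\le N$ and $h_{g_s}(u_a)=C_{\langle a,s\rangle}$. Let $D$ be the law of $u_a$ for uniform $a$, and average over uniform $s$.

For any function $G$, define
$$\bar G=\tfrac12\,\mathbb E_a\big[G(u_a,C_0)+G(u_a,C_1)\big],\qquad \Delta(a)=\tfrac12\big(G(u_a,C_0)-G(u_a,C_1)\big).$$
Its mean under the secret $s$ is $\bar G+\widehat\Delta(s)$, where $\widehat\Delta(s)=\mathbb E_a(-1)^{\langle a,s\rangle}\Delta(a)$. Parseval's identity gives
$$\mathbb E_s\|\widehat\Delta(s)\|^2=2^{-n}\,\mathbb E_a\|\Delta(a)\|^2.\tag{3}$$

Let $P_s$ be the law of the transcript, including the method's own randomness. Let $P_*$ be its law when every mean is replaced by $\bar G$. This law does not depend on $s$. Write $\Delta_j$ for the function $\Delta$ of round $j$. The chain rule for relative entropy and (3) give
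$$\mathbb E_s\,\mathrm{KL}(P_*\|P_s)=\sum_{j=1}^J\mathbb E_{P_*}\mathbb E_s\frac{\|\widehat\Delta_j(s)\|^2}{2\sigma^2}\le\frac{J\Gamma^2\,2^{-n}}{2\sigma^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $P_*$ and $P_s$ is at most $\Gamma\sqrt J\,2^{-n/2}/(2\sigma)$.

Now fix a transcript, and let $G(u,y)$ be the probability that the final predictor answers $y$ on $u$. Then $\bar G\le\frac12$ and $|\Delta|\le\frac12$. By (3), its accuracy averaged over $s$ is at most $\frac12+\frac12\,2^{-n/2}$. This bound therefore holds for transcripts drawn from $P_*$. Adding the total variation distance proves the theorem. ∎

## C The formal positive results

### C.1 The proof of Proposition 3.2

The first claim is the counting argument of Blumer et al. (1987). There are $(3\cdot2^\ell)^k$ almost aligned libraries. One with error above $\varepsilon/2$ agrees with $M$ examples with probability at most $\exp(-\varepsilon M/2)$. So if
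$$M\ge\frac2\varepsilon\Big(k\ln(3\cdot2^\ell)+\ln\frac2\varepsilon\Big),$$
then with probability at least $1-\varepsilon/2$, every consistent library has error at most $\varepsilon/2$.

For the second claim, store each template when it is first seen. This fails only if the test plan contains a name absent from all $M$ training plans. Among $M+1$ plans, at most $k$ contain a name absent from all the others. By exchangeability, the error is at most $k/(M+1)$. ∎

### C.2 Step replacement

Let $D$ be a distribution on plans with at most $m$ steps, and let $0<\rho\le\frac12$. To sample from $D_\rho$, draw $u\sim D$ and, with probability $\rho$, replace a uniformly chosen step by a uniformly chosen name.

**Proposition C.1.** *For every library $h$, there is a learner, independent of $h$ and $D$, that uses $2M$ examples $(u,h(u))$ with $u\sim D_\rho$ and has error at most $2mk^2/(\rho M)$ on $D$. Its running time is polynomial in $k$ and the size of its input.*

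*Proof.* The first stage is the usual linear-span learner (compare Helmbold et al., 1992). Let $v(u)\in\mathbb Q^k$ count the names in $u$, and let $\mathbf 1_x$ be the unit vector of the name $x$. Let $V$ be the span of $v(u)$ over the first $M$ examples.

Call $x$ *measured* if $\mathbf 1_x\in V$. Since $|h(u)|$ is linear in $v(u)$, Gaussian elimination finds $|h(x)|$ for every measured name. In the remaining $M$ examples, the learner takes each plan whose names are all measured, cuts its answer at the known boundaries, and stores the templates. It answers a test plan by concatenating stored templates.

Let $\eta=\Pr_{u\sim D_\rho}[v(u)\notin V]$. Among $M+1$ vectors in $\mathbb Q^k$, at most $k$ lie outside the span of the others. Hence $\mathbb E\,\eta\le k/(M+1)$.

Fix a name $y$. For $u=x_1\cdots x_r$, let $u^{(t)}$ be $u$ with step $t$ replaced by $y$. Call $u$ *good* if $v(u)$ and all the $v(u^{(t)})$ lie in $V$. Starting from $u$, the sampler produces each of these plans with probability at least $\rho/(mk)$. Therefore
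$$\Pr_{u\sim D}[u\text{ is not good}]\le mk\eta/\rho.$$

If $u$ is good, then $\mathbf 1_{x_t}-\mathbf 1_y=v(u)-v(u^{(t)})\in V$ for every $t$. Summing gives $v(u)-r\mathbf 1_y\in V$, so $\mathbf 1_y\in V$. Thus every name in $u$ is measured.

Given $V$, let $p_x$ be the probability under $D$ that a plan is good and contains $x$. Each second-stage example stores $h(x)$ with probability at least $p_x/2$. So the probability that the test plan is good but contains an unstored name is at most
$$\sum_xp_x\exp(-Mp_x/2)\le k/M.$$
The total error is at most $mk^2/(\rho(M+1))+k/M\le2mk^2/(\rho M)$. ∎

### C.3 Anchors

Formally, $h$ is *anchored* if each template $h(x)$ has a marked occurrence of a nonempty word $\alpha_x$ with this property: in every answer, the occurrences of $\alpha_x$ are exactly the marked ones in the steps named $x$.

**Proposition C.2.** *Suppose that $h$ is anchored and that answers have at most $T$ tokens, where $T$ is known. Put $K=(k+1)^2(T+2)^3(|\Sigma|+1)$. From $M$ examples, a learner achieves error at most $(k+K)/M$ in time polynomial in $K$ and $M$.*

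*Proof.* Add a start step and an end step to every plan. Their templates are two new tokens, which serve as their anchors.

A *rule* is a tuple $(x,\alpha,y,j,\tau)$. Here $x$ is a name or the start step, $\alpha$ is a word, $y$ is a name or the end step, $0\le j\le T$, and $\tau$ is a token of $\Sigma$ or the end token. Given a plan and a partial answer, the rule *fires* and predicts $\tau$ if, for some $i\ge1$:

- $\alpha$ occurs exactly $i$ times in the partial answer;
- exactly $j$ tokens follow its last occurrence;
- the $i$-th step named $x$ exists and is followed by a step named $y$.

The learner processes examples in order. When it first meets $x$, it adds all rules for $x$ in which $\alpha$ is a nonempty substring of the current answer. It then deletes every rule that fires with a wrong prediction on a proper prefix of that answer. At most $K$ rules are ever added.

To generate an answer, it begins with the start token and repeatedly follows the first firing rule in a fixed order. It stops at the end token, at length $T+2$, or when no rule fires.

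Call a rule *true* if $\alpha=\alpha_x$ and $\tau$ is the $(j+1)$-th token after the marked anchor of the first template in $h(x)h(y)$. All true rules for $x$ are added when $x$ is first seen. They are never deleted, because the $i$-th occurrence of $\alpha_x$ lies in the $i$-th step named $x$.

Some true rule fires on every nonempty proper prefix of a correct answer. To see this, take the last step whose anchor lies entirely in the prefix. It is not the end step, and the prefix stops before the anchor of the next step is complete. So the next token lies in one of these two templates, and the corresponding true rule fires.

Now suppose that the learner would answer the next example incorrectly, although it has seen all its names. Generation cannot have stopped early on a correct prefix, since a true rule fires there. So the first wrong token comes from a rule that fires wrongly on a correct prefix, and this rule is then deleted. At most $k$ examples contain a new name. Hence the learner makes at most $k+K$ mistakes on any sequence of examples.

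Finally, use the rules held after $i$ examples, where $i$ is uniform in $\{0,\dots,M-1\}$. The error equals the expected number of mistakes divided by $M$. ∎

## D Discussion of the hardness results

**Remark D.1 (Accuracy near zero).** In Theorems B.2 and B.3, join a constant number $b$ of independent hard plans into one plan. This multiplies the size by at most $b$. For a uniform challenge, the $b$ test bits are independent and uniform, apart from an event of probability $o(1)$. Different bit patterns give different answers because $C_0\ne C_1$ and $|C_0|=|C_1|$. The same proofs therefore replace $\frac12$ by $2^{-b}$.

**Remark D.2 (Content and deeper hierarchies).** The hard plans share one public skeleton, whose slots are filled by copying $a_1,\dots,a_d$. Only the wording of the sub-templates is unknown. The lower bounds apply to any richer model, with content slots or more levels, that contains this case.

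**Remark D.3 (An obstacle to exponential lower bounds).** The number of occurrences of a word $v$ as a subsequence of $h(u)$ is a linear function of the counts in $u$ of subsequences of length at most $|v|$. This follows by grouping the occurrences according to the steps that they meet.

Suppose that two known answers differ in the count of a subsequence of length $\kappa$. The span argument of Appendix C.2, applied to these counts, then learns the instance to any constant error in time $N^{O(\kappa)}$. So a lower bound of $2^{N^{\Omega(1)}}$ with two known answers would require distinct words of length $O(N)$ whose subsequence counts agree up to length $N^{\Omega(1)}$. The best construction known to us reaches only $\exp(\Omega(\sqrt{\log N}))$ (Dudík and Schulman, 2003).
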